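# Time-Uniform Error Tails of Anticorrelated Particle Filters for a Poisson Signal in Power-Law Noise

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We determine how far a filter with a fixed number $N\ge2$ of particles strays from a Poisson counting signal observed in noise with mass function proportional to $(1\vee|w|)^{-\alpha}$, $\alpha>1$. The filters considered sample without bias and return to equal weights after every observation. With multinomial resampling and a prediction rule that is homogeneous in space and time, the limiting error has a tail asymptotic to $Ax^{1-\theta}$ if $\theta>1$, and the filter loses track if $\theta\le1$. Here $\theta=\alpha(N-r)$, where $r\ge0$ is a variance ratio that equals one for the bootstrap filter. In this exponent, anticorrelated prediction is therefore worth at most one particle. For $\alpha>5/3$, stratifying both prediction and resampling gives a time-uniform tail $\exp(-\Theta(x^{2/3}))$, and no filter in the class improves the power $2/3$.**

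## I. INTRODUCTION

An online estimator runs on a fixed budget for an indefinite time. Convergence theory for particle filters [2], [3] mostly takes the opposite view and lets the number of particles grow. Variance reduction methods, such as stratified resampling [4], [5] and antithetic prediction [6], are usually judged in that limit or over a single step. Guarantees that are uniform in time exist under mixing or ergodicity assumptions [7], [8], and for asymptotic variances on noncompact spaces [9], [10]. A fixed population can nevertheless behave badly. With unstable dynamics it can diverge even though the asymptotic variance stays bounded [11], and large errors can recur infinitely often [12].

Maginnis, West and Dullerud [1] introduced antithetic, stratified and hybrid prediction steps and tested them on a room whose population is a Poisson process, counted with errors that follow a quartic power law. This model has an unusual feature. The signal has no restoring force, and the likelihood flattens at large distances, so the farther the particles stray, the weaker the pull that brings them back. We ask how far they stray in the long run, and how much of this anticorrelation can prevent.

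We answer for noise exponent $\alpha>1$ and for unbiased filters that resample to $N$ equal weights at every step.

- With multinomial resampling and homogeneous prediction, the error is governed by an exponent $\theta=\alpha(N-r)$. Its $p$th moment is bounded in time exactly when $p<\theta-1$ (Theorem 4). No such prediction rule has a larger exponent than the ordinary bootstrap filter with $N+1$ particles.
- For $\alpha>5/3$, stratified resampling reduces the tail to at most $Ce^{-cx^{2/3}}$, provided prediction is stratified or is an independent or antithetic bootstrap step (Theorem 7).
- For $\alpha>5/3$, every filter in the class has a time-uniform tail of at least $ce^{-Cx^{2/3}}$ (Theorem 9).

The optimal filter has all exponential moments, so these tails are caused by the particle approximation. We are not aware of earlier sharp tail results of this kind at fixed $N$.

The closest work is that of Chopin, Singh, Soto and Vihola [13]. They show that, at fixed $N$ and over a finite horizon, suitably ordered stratified resampling has a continuous-time limit as the weights flatten, while multinomial resampling does not. In our problem the filter's own error flattens the weights. We also use the wandering populations of Moran and Kingman [14], [15], and Lamperti's method for chains with vanishing drift [16], whose stationary tails are studied in [17], [18].

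Section II fixes notation for the filters and the sampling rules. Section III treats multinomial resampling and evaluates the exponent for the room model. Section IV treats stratified resampling and proves the lower bound. Section V concludes.

## II. PRELIMINARIES

### A. Optimal Filtering

Fix $\lambda>0$ and $\alpha>1$. Let $X_0=0$ and

$$X_t=X_{t-1}+\xi_t,\qquad Y_t=X_t+W_t. \tag{1}$$

The variables $\xi_t\sim\mathrm{Pois}(\lambda)$ and $W_t$ are all independent, with

$$\mathbb P(W_t=w)=g(w):=\kappa(1\vee|w|)^{-\alpha},\qquad w\in\mathbb Z.$$

The room model of [1] is the case $\lambda=1$, $\alpha=4$. We write $K$ for the signal kernel, $(\nu,\varphi)=\int\varphi\,\mathrm d\nu$, and $\|\cdot\|$ for total variation distance. The letters $\xi,\xi'$ denote independent $\mathrm{Pois}(\lambda)$ variables. Positive constants $c,C$ may change from line to line. They may depend on $N,\lambda,\alpha$ and the sampling rules, but not on time.

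*Lemma 1:* For every $s>0$,

$$\sup_t\mathbb E\exp\big(s\,|X_t-\mathbb E[X_t\mid Y_1,\dots,Y_t]|\big)<\infty.$$

*Proof:* Put $\check X_0=0$, $\check X_t=\check X_{t-1}+h\,\mathrm{sgn}(Y_t-\check X_{t-1})$ and $d_t=X_t-\check X_t$. By dominated convergence,

$$\limsup_{|d|\to\infty}\mathbb E\big[e^{2s(|d_t|-|d|)}\mid d_{t-1}=d\big]\le e^{-2sh}\,\mathbb Ee^{2s\xi},$$

which is less than one for large $h$. Since $|d_t-d_{t-1}|\le\xi_t+h$, it follows that $\sup_t\mathbb Ee^{2s|d_t|}<\infty$. The optimal error equals $d_t-\mathbb E[d_t\mid Y_1,\dots,Y_t]$, so the Cauchy–Schwarz and Jensen inequalities finish the proof. ■

### B. Particle Filtering

Fix $N\ge2$, and let $\mathcal P_N$ be the set of empirical measures of $N$ integers, which we call *clouds*. A particle filter starts at $\pi^N_{0|0}=\delta_0$ and produces clouds $\pi^N_{t|t-1}$ and $\pi^N_{t|t}$. Let $\mathcal F_t$ record the signal, observations and algorithm through time $t$, with $(\xi_t,W_t)$ independent of $\mathcal F_{t-1}$. The filter is *unbiased* if its two steps have the following properties.

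**Prediction:** Given $\mathcal F_{t-1}$, this step is independent of $(\xi_t,W_t)$, and $\pi^N_{t|t-1}$ has mean $\pi^N_{t-1|t-1}K$.

**Resampling:** Given everything generated before this step, including $X_t$ and $Y_t$, the mean of $\pi^N_{t|t}$ is the probability measure proportional to $g(Y_t-x)\,\pi^N_{t|t-1}(\mathrm dx)$.

All filters below are unbiased. Let $\tilde\mu_t$ and $\mu_t$ be the images of $\pi^N_{t|t-1}$ and $\pi^N_{t|t}$ under $x\mapsto X_t-x$. The mean $m_t$ of $\mu_t$ is the error of the particle estimate. Its *time-uniform tail* is

$$L(x):=\sup_t\mathbb P(|m_t|>x).$$

In these coordinates, prediction satisfies

$$\mathbb E[(\tilde\mu_t,\varphi)\mid\mathcal F_{t-1},\xi_t]=\big(\mu_{t-1},\mathbb E_{\xi'}\varphi(\cdot+\xi_t-\xi')\big). \tag{2}$$

The resampled cloud $\mu_t$ has conditional mean $B_{W_t}\tilde\mu_t$, where $B_w\nu(\mathrm dz)\propto g(z+w)\nu(\mathrm dz)$. In particular, its support lies in that of $\tilde\mu_t$.

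Let $D_t$ be $\xi_t$ plus the largest distance from a predicted particle to the support of $\pi^N_{t-1|t-1}$. Each point of $\tilde\mu_t$ is within $D_t$ of a point of $\mu_{t-1}$. Bounding a maximum by a sum and using unbiasedness gives

$$\mathbb E[e^{sD_t}\mid\mathcal F_{t-1},\xi_t]\le Ne^{s\xi_t}\,\mathbb Ee^{s\xi},\qquad s>0. \tag{3}$$

For a cloud $\nu$ with points $z_i$, put $g_i=g(z_i+w)$ and $\omega=1-\min_i g_i/\max_i g_i$. Direct calculation gives

$$(B_w\nu-\nu,\varphi)=\frac{\sum_{i<j}(g_i-g_j)(\varphi(z_i)-\varphi(z_j))}{N\sum_ig_i}, \tag{4}$$

$$B_w\nu\le\min(N,1+N\omega)\,\nu,\qquad\|B_w\nu-\nu\|\le N\omega. \tag{5}$$

If $g_i$ is a decreasing function of $\varphi(z_i)$, every term in (4) is nonpositive. Keeping only the extreme pair gives

$$(B_w\nu-\nu,\varphi)\le-N^{-2}\omega\,\big(\max_i\varphi(z_i)-\min_i\varphi(z_i)\big). \tag{6}$$

### C. Anticorrelated Sampling

Each sampling step uses fresh uniform variables $U_1,\dots,U_N$, listed in random order. They may be independent, *antithetic* (independent pairs $U,1-U$, with $N$ even), or *stratified* (one drawn independently from each interval $[(j-1)/N,j/N)$).

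Both forms of prediction in [1] will be considered. *Mixture prediction* applies the quantile function of $\pi^N_{t-1|t-1}K$ to the $U_j$. *Bootstrap prediction* adds $F_\lambda^{-1}(U_j)$ to particle $j$, where $F_\lambda$ is the Poisson distribution function.

Resampling applies the quantile function of the weighted cloud to the $U_j$. It is *multinomial* when they are independent, as in [1], and *stratified* when they are stratified.

## III. ANTICORRELATED PREDICTION WITH MULTINOMIAL RESAMPLING

In this section resampling is multinomial and prediction is *homogeneous*. This means that the conditional law of the predicted cloud depends only on the current cloud, through a fixed rule that commutes with integer translations. All the rules above are homogeneous, as are their blockwise and hybrid versions. The process $\mu_t$ is then a Markov chain on the countable set $\mathcal P_N$.

Whatever the weights, resampling selects the same particle $N$ times with probability at least $q=N^{1-N}$. Let $\tau\ge1$ be the first time at which the cloud *collapses* to a Dirac mass, and put

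$$S_t=\sum_{k=1}^t(1+D_k),\qquad S=S_\tau.$$

By (3), $\mathbb P(S>x)\le(1-q)^k+C^ke^{-x}$ for every $k$. Taking $k$ to be a small multiple of $x$ gives, uniformly in the initial cloud,

$$\mathbb P(S>x)\le Ce^{-cx}. \tag{7}$$

Write $\mathbb E_z$ for expectation when $\mu_0=\delta_z$. Up to time $\tau$, all points then lie within $S$ of $z$.

The *blind filter* uses the same prediction rule but resamples with equal weights. It also satisfies (7), and we write $\mathbb E^0$ for its expectation when started at $\delta_0$. Let $\eta_t$ be the conditional variance of the mean of $\pi^N_{t|t-1}$ given $\mathcal F_{t-1}$. Define

$$r:=\frac N\lambda\cdot\frac{\mathbb E^0\sum_{t=1}^\tau\eta_t}{\mathbb E^0\tau},\qquad\theta:=\alpha(N-r). \tag{8}$$

Thus $r$ compares the prediction variance with that of the mean of $N$ independent increments. It does not depend on the sensor.

### A. Power-Law Tails

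We first compute the motion of the error between collapses. The theorem then follows from a fact about chains on $\mathbb Z$.

*Lemma 2:* We have $0\le r\le N$. Let $\Delta=m_\tau-z$, $\sigma^2=2\lambda\,\mathbb E^0\tau$ and $0<\beta<\min(1/2,\alpha-1)$. As $|z|\to\infty$, $\mathbb E_z\tau\to\mathbb E^0\tau$ and

$$\mathbb E_z\Delta=-\frac{\theta\sigma^2}{2z}+O(|z|^{-1-\beta}),\qquad\mathbb E_z\Delta^2=\sigma^2+O(|z|^{-\beta}). \tag{9}$$

*Proof:* Consider the blind filter first. By (2), the second moment of $\mu_t$ minus $2\lambda t$ is a martingale. Optional stopping, justified by (7), gives $\mathbb E^0\Delta^2=\sigma^2$.

Let $V(\nu)$ be the variance of a cloud. Unbiased prediction gives

$$\mathbb E^0[V(\tilde\mu_t)\mid\mathcal F_{t-1}]=V(\mu_{t-1})+\lambda-\eta_t,$$

and blind resampling multiplies the expected variance by $1-1/N$. Sum over $1\le t\le\tau$ and use $V(\mu_0)=V(\mu_\tau)=0$. The quantity $v=\mathbb E^0\sum_{t=1}^\tau V(\tilde\mu_t)$ satisfies $v=(1-1/N)v+\lambda(1-r/N)\mathbb E^0\tau$. Hence

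$$v=\lambda(N-r)\,\mathbb E^0\tau. \tag{10}$$

In particular $r\le N$, and $\alpha v=\theta\sigma^2/2$.

Next consider one true update of a cloud $\nu$ whose points lie within $s$ of $z$, where $1\le s\le|z|/4$. Put $y=z+w$. If $|y|\ge2s$, then

$$g(y+h)/g(y)=1-\alpha h/y+O(s^2/y^2),\qquad|h|\le s.$$

By (4), $B_w$ then shifts the mean by $-\alpha V(\nu)/y+O(s^3/y^2)$. For every $y$, we have $\|B_w\nu-\nu\|\le Cs/(1+|y|)$, and the shift is at most $2s$ times this distance.

For $|w|\le|z|/2$, we have $|1/y-1/z|\le2|w|^\beta|z|^{-1-\beta}$, and $\mathbb E|W|^\beta<\infty$. For the remaining values,

$$\sum_{|w|>|z|/2}g(w)\Big(\frac1{1+|z+w|}+\frac1{|z|}\Big)=O(|z|^{-\alpha}\log|z|).$$

Averaging over $W$ therefore gives

$$\mathbb E\|B_W\nu-\nu\|\le\frac{Cs}{|z|},\qquad\mathbb E[\text{shift}]=-\frac{\alpha V(\nu)}z+O(s^3|z|^{-1-\beta}). \tag{11}$$

Both estimates are trivial when $s>|z|/4$, so they hold for all $s\ge1$.

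Apply (11) with $s=S_t$, which is determined before $W_t$ is drawn. Prediction does not change the expected error, so

$$\mathbb E_z\Delta=-\frac\alpha z\,\mathbb E_z\sum_{t=1}^\tau V(\tilde\mu_t)+O(|z|^{-1-\beta}).$$

Finally, run the true and blind filters together from $\delta_z$. While they agree, use the same signal and predictions, and couple each resampling draw maximally. By (11) and (7), they separate during the first cycle with probability $O(1/|z|)$. In either filter, $\tau$, $\Delta^2$ and $\sum_{t\le\tau}V(\tilde\mu_t)$ are at most $S^3$. By Cauchy–Schwarz, their true and blind expectations differ by $O(|z|^{-1/2})$. The lemma follows. ■

The next lemma is a two-sided form of known results [16]–[18]. We include a proof under the hypotheses needed here.

*Lemma 3:* Suppose that the jumps $\Delta$ of an irreducible chain on $\mathbb Z$ have uniformly exponential tails and satisfy (9), with $\theta\ge0$, $\sigma^2>0$ and $0<\beta<1$. A stationary probability $\varpi$ exists if and only if $\theta>1$. In that case $\varpi(|z|>x)\sim Ax^{1-\theta}$ for some $A\in(0,\infty)$.

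*Proof:* Put $\mathcal Af(z)=\mathbb E_zf(z+\Delta)-f(z)$. For $\gamma\ge2$, Taylor's formula gives

$$\mathcal A|z|^\gamma=\tfrac12\sigma^2\gamma\,(\gamma-1-\theta+o(1))\,|z|^{\gamma-2}.$$

If $\theta>1$, Foster's criterion with $\gamma=2$ shows that $\varpi$ exists.

Now suppose that $\varpi$ exists, with any $\theta\ge0$. For large $R$, the function $f=(|z|\vee R)^{\theta+2}$ has $\mathcal Af\ge0$ everywhere, with strict inequality for $|z|\ge R$. If $f$ were integrable, we would have $(\varpi,\mathcal Af)=0$. Hence

$$(\varpi,|z|^{\theta+2})=\infty. \tag{12}$$

For a smooth probability density $\chi$ with compact support in $(0,\infty)$, define

$$J_\chi(x)=x^{-1}\sum_z\varpi(z)|z|^\theta\chi(|z|/x).$$

Given two such densities, let $f$ be an even function with $f'(z)=z^\theta\int_0^z(\chi_1-\chi_2)$ for $z>0$. It is smooth, and constant near zero and near infinity. Set $f_x(z)=x^{\theta+1}f(z/x)$. For a suitable $R$, Taylor's formula and (9) give

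$$\mathcal Af_x(z)=\frac{\sigma^2}{2x}|z|^\theta(\chi_1-\chi_2)(|z|/x)+O(x^{\theta-1-\beta})\mathbf 1_{\{x/R\le|z|\le Rx\}}+O(e^{-cx}).$$

Since $(\varpi,\mathcal Af_x)=0$,

$$|J_{\chi_1}(x)-J_{\chi_2}(x)|\le Cx^{\theta-1-\beta}\varpi(x/R\le|z|\le Rx)+Ce^{-cx}. \tag{13}$$

Replacing $\chi_2$ by $s^{-1}\chi_2(\cdot/s)$ replaces $J_{\chi_2}(x)$ by $J_{\chi_2}(sx)$. The constants in (13) are uniform over $s\in[1,2]$.

Fix $\chi$ positive on $[1,2]$ and put $J_n=J_\chi(2^n)$. Then $2^{n(\theta-1)}\varpi(2^n\le|z|\le2^{n+1})\le CJ_n$. So, for some fixed $k_0$,

$$|J_{n+1}-J_n|\le C2^{-\beta n}\max_{|k-n|\le k_0}J_k+Ce^{-c2^n}.$$

Thus a bound $J_n=O(2^{\gamma n})$ implies $J_{n+1}-J_n=O(2^{(\gamma-\beta)n})$. Starting from $\gamma=\theta$, finitely many iterations show that $J_n$ has a finite limit $J$. If $J=0$, we can continue the iteration by summing from infinity, and obtain $J_n=O(2^{-kn})$ for every $k$. This contradicts (12), so $J>0$.

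By (13), $J_\chi(x)\to J$ as $x\to\infty$ for every $\chi$. Smooth approximation of an indicator now gives

$$\varpi(x<|z|\le2x)\sim Jx^{1-\theta}\int_1^2s^{-\theta}\,\mathrm ds.$$

Summing over dyadic intervals forces $\theta>1$ and proves the tail formula. ■

*Theorem 4:* Let $\alpha>1$ and $N\ge2$. Consider an unbiased filter for (1) with homogeneous prediction and multinomial resampling.

1. If $\theta>1$, then $m_t$ converges in law to a variable $m_\infty$, and as $x\to\infty$,
$$\mathbb P(|m_\infty|>x)\sim Ax^{1-\theta},\qquad L(x)\asymp x^{1-\theta},$$
for some $A\in(0,\infty)$. The moment $\mathbb E|m_t|^p$ is bounded in $t$ for $0<p<\theta-1$, and tends to infinity for $p\ge\theta-1$.
2. If $\theta\le1$, then $|m_t|\to\infty$ in probability.

*Proof:* By (2), any transition $\delta_z\to\delta_{z'}$ has positive probability. The clouds reachable from $\delta_0$ therefore form an irreducible aperiodic class. By (7) and Lemma 2, the errors at successive collapses satisfy the hypotheses of Lemma 3. Since $1\le\mathbb E_z\tau\le C$, the full chain is positive recurrent exactly when this embedded chain is, that is, when $\theta>1$.

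In that case the law of $\mu_t$ converges in total variation to

$$\Pi(\cdot)=\frac{\sum_z\varpi(z)\,\mathbb E_z\#\{1\le t\le\tau:\mu_t\in\cdot\}}{\sum_z\varpi(z)\,\mathbb E_z\tau}.$$

Consider the expected number of times in a cycle at which $|m_t|>x$. By (7) and Lemma 2, it is $O(e^{-c\sqrt x})$ for $|z|\le x-\sqrt x$, and $\mathbb E^0\tau+o(1)$ for $|z|\ge x+\sqrt x$. It is bounded on the remaining set, which has $\varpi$-mass $o(x^{1-\theta})$. This proves the formula for $m_\infty$.

Stationarity gives $\mathbb P(\mu_t\in\cdot)\le\Pi(\cdot)/\Pi(\delta_0)$ for every $t$. This yields the upper bounds on $L$ and on the moments. The lower bounds follow from the convergence and Fatou's lemma.

If $\theta\le1$, then $\mathbb P(\mu_t=\nu)\to0$ for each $\nu$. With probability at least $1-(1-q)^k$, a collapse occurs in the last $k$ steps, and the diameter of $\mu_t$ is then at most $2(D_{t-k+1}+\dots+D_t)$. The diameters are therefore tight. Only finitely many clouds obey given bounds on mean and diameter, so $\mathbb P(|m_t|\le x)\to0$ for every $x$. ■

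### B. Room Population Dynamics

*Corollary 5:* In the setting of Theorem 4, $\theta\le\alpha N$ for every prediction rule. Moreover:

1. Independent mixture prediction has $\theta=\alpha N(N-1)/(2N-1)$.
2. Bootstrap prediction has $r=\mathrm{Var}\big(\sum_jF_\lambda^{-1}(U_j)\big)/(N\lambda)$. With independent increments, $\theta=\alpha(N-1)$.
3. Stratified prediction of either form has $\theta\ge\alpha(N-1)$.

*Proof:* The upper bound and item 2 are immediate from (8). For item 1, $\eta_t=(V(\mu_{t-1})+\lambda)/N$. Then (10) gives $r=(1-1/N)(N-r)+1$, so $r=N^2/(2N-1)$.

For item 3, let $\xi^{(j)}$ be the displacement associated with stratum $j$. In the mixture case, measure it from the $j$th smallest old particle. For every convex $\phi\ge0$, conditionally on the past,

$$\frac1N\sum_j\mathbb E\phi(\xi^{(j)})\le\mathbb E\phi(\xi). \tag{14}$$

In the bootstrap case this is an equality. In the mixture case, the left side is the cost of the quantile coupling of $\pi^N_{t-1|t-1}$ and $\pi^N_{t-1|t-1}K$. That coupling minimizes every convex cost of the displacement [19, Sec. 2.2], and the right side is the cost of another coupling. Since the strata are independent, taking $\phi(x)=(x-\lambda)^2$ gives $\eta_t\le\lambda/N$. ■

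For $\lambda=1$, the product $F_1^{-1}(U)F_1^{-1}(1-U)$ is almost surely the indicator of $1/e<U<1-1/e$. An antithetic pair therefore has covariance $-2/e$, and $r=1-2/e$. For the quartic room model we obtain the following values.

| Prediction rule | $\theta$ | $\theta$ at $N=2$ |
|---|---|---|
| Independent mixture | $4N(N-1)/(2N-1)$ | $8/3$ |
| Independent bootstrap | $4(N-1)$ | $4$ |
| Antithetic bootstrap | $4(N-1+2/e)$ | $6.94\ldots$ |
| Stratified, either form | in $[4(N-1),4N]$ | in $[4,8]$ |

The mean square error is bounded in time exactly when $\theta>3$. The naive filter of [1] is the first row. Its mean square error tends to infinity with two particles and is bounded with three or more. With stratified prediction, two particles suffice.

## IV. STRATIFIED RESAMPLING

Multinomial resampling keeps collapsing the cloud even when the weights are nearly equal. Stratified resampling usually leaves such a cloud unchanged, so a lost cloud spreads and becomes more responsive to the observations.

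The following heuristic identifies the scale. At distance $x$, a cloud of width $d$ is altered about once every $x/d$ steps, and it needs $d^2$ steps to reach that width. Thus $d\approx x^{1/3}$, and the restoring drift is $d^2/x\approx x^{-1/3}$. This suggests using $x^{2/3}$ as a coordinate, which we do in both proofs. Throughout this section, $\alpha>5/3$.

### A. Upper Bound

We use two conditions, each holding conditionally on the past.

**(C1)** The predicted particles can be matched with the old ones, independently of $(\xi_t,W_t)$, so that their displacements $\xi^{(j)}$ satisfy (14). In addition, $\eta_t\le\lambda/N$.

**(C2)** Resampling changes the cloud with probability at most $C\|B_{W_t}\tilde\mu_t-\tilde\mu_t\|$.

The proof of Corollary 5 verifies (C1) for both stratified prediction rules. It also holds for independent and antithetic bootstrap prediction, whose increments have Poisson marginals and nonpositive covariances.

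Condition (C2) is related to the stability condition in [13], and stratified resampling satisfies it. Indeed, if the total variation distance is $d$, stratum $j$ returns the $j$th smallest particle unless its uniform variable lies within $d$ of an endpoint. The cloud thus changes with probability at most $2N^2d$.

Put $u(z)=|z|^{2/3}$. This function is 1-Lipschitz on $\mathbb Z$, and away from zero it satisfies $|u'|=\frac23u^{-1/2}$ and $u''=-\frac29u^{-2}$. For a cloud $\nu$, define

$$a=\max_ju(z_j),\qquad\rho=a-\min_ju(z_j),\qquad\hat\rho=\min(\rho,1),$$

$$\bar u=(\nu,u),\qquad Q=(\nu,(u-\bar u)^2).$$

Then $\rho^2/(2N)\le Q\le\rho^2$. Fix a smooth nonincreasing function $h\ge0$ with $h'=-1$ on $[0,1]$ and $h=0$ on $[2,\infty)$. For $0<\epsilon<1$, set

$$\Phi=(\nu,e^{\epsilon u}),\qquad\Psi=e^{\epsilon\bar u}h(Q),\qquad H=\Phi+\epsilon^{3/2}\Psi.$$

We have $e^{\epsilon a}/N\le H\le Ce^{\epsilon a}$. For wide clouds, the update decreases $\Phi$ through a negative covariance, a mechanism also used in [11]. For narrow clouds, spreading decreases $\Psi$.

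*Lemma 6:* Under (C1) and (C2), there are $\epsilon,c,a_0>0$ such that, whenever $a=a(\mu_{t-1})\ge a_0$,

$$\mathbb E[H(\mu_t)\mid\mathcal F_{t-1}]\le H(\mu_{t-1})-c\,e^{\epsilon a}/a.$$

*Proof:* Write $\Gamma=e^{\epsilon a}/a$, and let $\Delta$ denote the change during the step under discussion. Expectations are conditional on the past. Constants in this proof do not depend on $\epsilon$, and $o(1)$ refers to $a\to\infty$ with $\epsilon$ fixed, uniformly in the cloud.

*Prediction.* Point $z_j$ moves by $\zeta_j=\xi_t-\xi^{(j)}$. By (14), $\zeta^*=\max_j|\zeta_j|$ has bounded exponential moments of every order. The event $\zeta^*>a^{1/10}$ therefore contributes $o(\Gamma)$ to the expected change of $\Phi$ or $\Psi$ in either step. Outside this event, $a$ changes by $o(1)$, and so does $\min(\rho,R)$ for each fixed $R$.

The variable $\xi-\xi'$ has mean zero and variance $2\lambda$, and $(e^{\epsilon u})''\le\epsilon^2e^{\epsilon u}/u$. Points with $u<a/2$ contribute only $O(e^{\epsilon a/2})$. Hence (2) gives

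$$\mathbb E\Delta\Phi\le(C\epsilon^2+o(1))\Gamma. \tag{15}$$

We next show that

$$\mathbb E\Delta\Psi\le(-c+C\epsilon^2+C\hat\rho^2+o(1))\Gamma. \tag{16}$$

If $\rho>2\sqrt N+1$, then outside the exceptional event $\Psi$ vanishes before and after prediction, so (16) holds with $C\ge c$. Otherwise every $u(z_j)$ equals $a+O(1)$, and outside that event

$$\Delta\bar u=O(\zeta^*a^{-1/2}),\qquad\Delta Q=O\big(\rho\zeta^*a^{-1/2}+(\zeta^*)^2/a\big).$$

Let $s_j=\mathrm{sgn}\,z_j$, and let $\bar s$ be their average. Apply (2) to $u$ and to $(u-\bar u)^2$, keeping $\bar u$ at its old value. The new $Q$ is the new average of the latter function minus $(\Delta\bar u)^2$. We obtain $\mathbb E\Delta\bar u=O(a^{-2})$ and

$$\mathbb E\Delta Q=\frac4{9a}\Big[2\lambda-\mathbb E\Big(\frac1N\sum_js_j\zeta_j\Big)^2+o(1)\Big].$$

Since $\xi_t$ is independent of the displacements,

$$\mathbb E\Big(\frac1N\sum_js_j\zeta_j\Big)^2=\lambda\bar s^2+\mathbb E\Big(\frac1N\sum_js_j(\xi^{(j)}-\lambda)\Big)^2.$$

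If the signs all agree, this is at most $\lambda+\lambda/N$ by (C1). If they do not, Jensen's inequality and (14) bound it by $\lambda(1-2/N)^2+\lambda$. Both bounds are at most $(2-1/N)\lambda$, so $\mathbb E\Delta Q\ge c/a$.

Outside the exceptional event, Taylor's formula gives

$$\Delta\Psi=e^{\epsilon\bar u}\big[\epsilon h(Q)\Delta\bar u+h'(Q)\Delta Q+O\big(\epsilon^2(\Delta\bar u)^2+(\Delta Q)^2\big)\big].$$

Here $h'\le0$, and $h'(Q)=-1$ when $\rho\le1$. Taking expectations proves (16).

*Update and resampling.* Let $a,\rho,\Gamma$ now refer to the predicted cloud $\nu$. We claim that

$$\mathbb E\Delta\Phi\le(-c\epsilon\rho\hat\rho+o(1))\Gamma,\qquad\mathbb E\|B_W\nu-\nu\|\le\frac{C\rho+o(1)}a. \tag{17}$$

Since $\Phi$ is linear and resampling is unbiased, $\mathbb E\Delta\Phi=\mathbb E(B_W\nu-\nu,e^{\epsilon u})$.

Suppose first that $\rho\le a/2$. Every $|z_j|$ is then of order $a^{3/2}$, so

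$$\mathbb E\|B_W\nu-B_0\nu\|\le C\,\mathbb E\min(1,|W|a^{-3/2})=o(1/a).$$

The last step uses $\alpha>5/3$, which gives $W$ a finite moment of some order in $(2/3,1)$. At $w=0$, the likelihoods are $\kappa u(z_j)^{-3\alpha/2}$, so $\omega\asymp\rho/a$. The oscillation of $e^{\epsilon u}$ over the cloud is at least $\frac12\epsilon\hat\rho e^{\epsilon a}$. Now (5) and (6) give (17).

Suppose instead that $\rho>a/2$. The second estimate in (17) is trivial. Put $g_*=\kappa a^{-3\alpha/2}$ and restrict to $|W|\le a$, which has probability $1-o(1)$. All likelihoods are at least $(1-o(1))g_*$, and one is at least $2g_*$. Points with $u\ge a-\sqrt a$ have likelihood $(1+o(1))g_*$, so their masses are multiplied by at most $N/(N+1)+o(1)$. The other points contribute $o(e^{\epsilon a})$ to $\Phi$. Thus $\mathbb E\Delta\Phi\le-ce^{\epsilon a}$, which implies (17) because $\rho\le a$.

Any resampling outcome changes $\Psi$ by at most $C\hat\rho e^{\epsilon a}$. By (C2) and (17), $\mathbb E\Delta\Psi\le(C\rho\hat\rho+o(1))\Gamma$. For small $\epsilon$, this step therefore satisfies

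$$\mathbb E\Delta H\le(-c\epsilon\hat\rho^2+o(1))\Gamma.$$

Prediction changes $a$ and $\hat\rho$ by $o(1)$ outside the exceptional event, so we may add this estimate to (15) and (16). The total expected change of $H$ is at most

$$\big[C\epsilon^2-c\epsilon^{3/2}+(C\epsilon^{3/2}-c\epsilon)\hat\rho^2+o(1)\big]\Gamma.$$

Choose $\epsilon$ small and then $a_0$ large. ■

*Theorem 7:* Let $\alpha>5/3$ and $N\ge2$. Every unbiased filter for (1) satisfying (C1) and (C2) has

$$L(x)\le C\exp(-cx^{2/3}),\qquad x\ge1.$$

*Proof:* Write $H_t=H(\mu_t)$. Enlarge $a_0$ so that, outside $\mathcal C=\{a<a_0\}$, the drift in Lemma 6 is at most $-2\sqrt{H_{t-1}}$. By Jensen's inequality, $\sqrt{H_t}$ has drift at most $-1$ there. Expanding the square shows that, for each $s$, the process $(\sqrt{H_{s+k}}+k)^2$, $k\ge0$, is a supermartingale when stopped on entering $\mathcal C$.

The filter starts in $\mathcal C$. By (3), $\mathbb E[H_s\mid\mathcal F_{s-1}]\le C$ whenever $\mu_{s-1}\in\mathcal C$. For $y>\sup_{\mathcal C}H$, decompose according to the last time $s-1$ spent in $\mathcal C$. Markov's inequality gives

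$$\mathbb P(H_t>y)\le\sum_{s=1}^t\frac C{(\sqrt y+t-s)^2}\le\frac C{\sqrt y}.$$

Finally, $|m_t|>x$ implies $H_t>e^{\epsilon x^{2/3}}/N$. ■

### B. Lower Bound for Every Unbiased Filter

We now assume only unbiasedness. The sampling rules may depend on time and on past observations.

In this subsection, put $u(z)=\max(z,0)^{2/3}$. For a cloud, let $b=\min_ju(z_j)$ and $\rho=\max_ju(z_j)-b$. Define

$$G(\nu)=-2\log(\nu,e^{-u})-(\nu,u).$$

This functional is convex in $\nu$, so unbiased sampling cannot decrease it in expectation, whatever correlations are used. On $\mathcal P_N$,

$$b-\rho\le G\le2b+2\log N-(\nu,u)\le b+2\log N. \tag{18}$$

In particular,

$$G\ge0\quad\Longrightarrow\quad\max_ju(z_j)\le2N(b+\log N). \tag{19}$$

*Lemma 8:* There are $\gamma,G_0>0$ such that, whenever $G(\mu_{t-1})\ge G_0$,

$$\mathbb E[e^{\gamma G(\mu_t)}\mid\mathcal F_{t-1}]\ge\Big(1+\frac1{b(\mu_{t-1})}\Big)e^{\gamma G(\mu_{t-1})}.$$

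*Proof:* We first bound the effect of an update. By (5), every cloud $\nu$ and every $w$ satisfy

$$G(B_w\nu)-G(\nu)\ge-2\log N-\rho. \tag{20}$$

Suppose that $b=b(\nu)$ is large and $|w|\le b^{3/2}/2$. The likelihood then decreases across the cloud, and $\omega\asymp\min(1,\rho/b)$. By (5) and (6),

$$G(B_w\nu)-G(\nu)\ge(N^{-2}\rho-2N)\,\omega.$$

Since $\alpha>5/3$, the remaining values of $W$ have probability at most $C/b$. Using (20) for them, we find that for large $b$,

$$\mathbb EG(B_W\nu)-G(\nu)\ge(c\rho-C)\min(1,\rho/b)-\frac{C(1+\rho)}b\ge-\frac{C'}b. \tag{21}$$

For $\rho\le b$, the last inequality follows by minimizing a quadratic in $\rho$. For $\rho>b$, the middle expression is positive.

Now put $\mu=\mu_{t-1}$ and $b=b(\mu)$. By (18), $b$ is large when $G_0$ is. Condition on $\mathcal F_{t-1}$ and on a value $\xi_t\le b^{1/4}$. We have $b(\tilde\mu_t)\ge b/2$ unless $D_t>b/2$, and (19) gives $\rho(\tilde\mu_t)\le Cb+D_t$. By (3), the expected loss in (20) on the event $D_t>b/2$ is $o(1/b)$.

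Apply Jensen's inequality to resampling, then (21), then Jensen's inequality to prediction. This gives

$$\mathbb E[G(\mu_t)\mid\mathcal F_{t-1},\xi_t]\ge G(\bar\mu)-C/b, \tag{22}$$

where $\bar\mu$ is the law of $z+\xi_t-\xi'$ with $z\sim\mu$ and $\xi_t$ fixed.

Put $s=\xi_t-\lambda$. The event $\xi'>b^{1/2}$ is negligible because $u$ is Lipschitz on $\mathbb Z$ and $\xi'$ has all exponential moments. At each point $z$ of $\mu$, Taylor's formula thus gives

$$\mathbb E_{\xi'}u(z+\xi_t-\xi')=u(z)+su'(z)+O((1+s^2)/b),$$

$$\mathbb E_{\xi'}e^{-u(z+\xi_t-\xi')}=e^{-u(z)}\big[1-su'(z)+O((1+s^2)/b)\big].$$

Using $-\log(1+y)\ge-y$, we obtain

$$G(\bar\mu)\ge G(\mu)+\ell s-\frac{C(1+s^2)}b,\qquad\ell=\frac{2(\mu,u'e^{-u})}{(\mu,e^{-u})}-(\mu,u'). \tag{23}$$

Under the probability measure proportional to $e^{-u}\mu$, the mean of $u$ is at most $b+N$. Since $u'=\frac23u^{-1/2}$, Jensen's inequality gives, for large $b$,

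$$\tfrac43b^{-1/2}\ge\ell\ge\tfrac43(b+N)^{-1/2}-\tfrac23b^{-1/2}\ge\tfrac13b^{-1/2}.$$

Combine (22) and (23), apply Jensen's inequality to the exponential, and average over $\xi_t$. For fixed $\gamma$,

$$\begin{aligned}\mathbb E[e^{\gamma(G(\mu_t)-G(\mu))}\mid\mathcal F_{t-1}]&\ge\mathbb E\big[e^{\gamma\ell s-C\gamma(1+s^2)/b};\ \xi_t\le b^{1/4}\big]\\&\ge1+\frac{\gamma^2\lambda/18-C\gamma(1+\lambda)-o(1)}b.\end{aligned}$$

The constant $C$ does not depend on $\gamma$. Choose $\gamma$ large and then $G_0$ large. ■

*Theorem 9:* Let $\alpha>5/3$ and $N\ge2$. There are $c,C>0$, depending only on $N,\lambda,\alpha$, such that every unbiased filter for (1), as defined in Section II-B, has

$$L(x)\ge c\exp(-Cx^{2/3}),\qquad x\ge1.$$

*Proof:* Write $G_t=G(\mu_t)$ and $b_t=b(\mu_t)$. Choose $k$ with $N\,\mathbb P(\xi>k)\le1/2$, and then an integer $n>k$ with $(n-k)^{2/3}-k\ge G_0+1$. Let $\Omega_1$ be the event that $\xi_1=n$ and all particles predicted at time 1 lie in $[0,k]$. It has probability at least $\frac12\mathbb P(\xi=n)$. By (18), $G_1\ge G_0+1$ on this event.

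Take $y$ large and put $T=\lceil2\gamma y^2\rceil$. Let $\tau_y$ be the first time $t\ge1$ at which $G_t<G_0$ or $b_t\ge y$. On $\Omega_1$, Lemma 8 shows that $e^{\gamma G_t}(1+1/y)^{1-t}$, stopped at $\tau_y$, is a submartingale. With (18), this gives

$$e^{\gamma(G_0+1)}\le e^{\gamma G_0}+N^{2\gamma}e^{\gamma y}(1+1/y)^{1-T}+\mathbb E\big[e^{\gamma G_{\tau_y}};\ \tau_y\le T,\ b_{\tau_y}\ge y\mid\Omega_1\big].$$

The second term on the right tends to zero as $y\to\infty$. The third is therefore bounded below by a positive constant.

Applying (19) at time $\tau_y-1$ and (18) at time $\tau_y$ gives $G_{\tau_y}\le Cy+D_{\tau_y}$. By (3) and Cauchy–Schwarz,

$$c\le e^{Cy}\sum_{t\le T}\mathbb P(b_t\ge y)^{1/2}.$$

After increasing $C$, some $t\le T$ has $\mathbb P(b_t\ge y)\ge e^{-Cy}$. On this event, every particle lies at least $y^{3/2}$ below the signal. Taking $y=(2x)^{2/3}$ proves the bound for large $x$, and monotonicity of $L$ extends it to all $x\ge1$. ■

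## V. CONCLUSION

For a Poisson signal in power-law noise, anticorrelation has different effects in the two steps of a particle filter. Under multinomial resampling, a homogeneous unbiased prediction rule affects the tail exponent only through its variance ratio, and gains at most one particle over the bootstrap filter. For $\alpha>5/3$, which includes the quartic room model, stratifying both steps gives $L(x)=\exp(-\Theta(x^{2/3}))$ with as few as two particles. The power $2/3$ is optimal among unbiased filters that keep $N$ equally weighted particles.

We have not identified the best constant in this stretched exponential or its dependence on $N$. The results of Section IV do not cover $1<\alpha\le5/3$, and filters that carry unequal weights between steps are not treated.
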